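# Minimax estimation of a groupwise additive multiple-index model with many groups

Claude

*Autonomous unpublished manuscript*

*Abstract:* Under a linearity condition on the predictors, one least squares fit recovers every index vector of a groupwise additive multiple-index model. Its squared error, however, can be inflated by a factor of $K$, the number of groups. We determine how much of this factor can be removed. We assume that the linearity condition holds throughout the parameter space and that the predictors satisfy sub-Gaussian and weak dependence conditions, as every centered, well-conditioned normal law does. The component functions are Lipschitz, have smoothness $\alpha\ge1$, and have linear trends bounded away from zero. With $d$ predictors, $s$ of them relevant, and sub-Gaussian noise of level $\sigma=O(\sqrt K)$, we construct a polynomial-time estimator with squared risk of order at most
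$$\{\sigma^2+K(K/n)^{2\alpha}\}\,\frac{s\log(ed/s)}{n},$$
provided that the sample size $n$ exceeds $s\log(ed/s)$ by logarithmic factors. A matching lower bound holds for groups of equal size when $s\ge2K$ and $\sigma\ge(K/n)^\alpha$. At a fixed noise level, the linear-model rate is therefore attainable exactly up to $K\asymp n^{2\alpha/(2\alpha+1)}$. For bounded $\sigma$ and $s\log(ed/s)\log n=o(\sqrt n)$, we also obtain an oracle property at a signal strength free of $K$.

*Key words and phrases:* Diverging number of groups, index estimation, least squares, minimax rate, variable selection.

## 1. Introduction

Predictors often come in natural groups, such as the markers of a gene or the indicators of an industry. Summarizing each group by one index keeps a regression model interpretable without forcing it to be linear. In such data the number of groups can itself be large, and its effect on estimation needs to be understood.

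Let $V=(V_1^\top,\ldots,V_K^\top)^\top\in\mathbb R^d$, with $V_k\in\mathbb R^{p_k}$. The groupwise additive multiple-index model is
$$Y=\sum_{k=1}^K g_k(\beta_k^\top V_k)+\epsilon, \tag{1.1}$$
where the functions $g_k$ and the unit vectors $\beta_k$ are unknown. Wang, Zhang, Liang and Zhu (2015) showed that, under a linearity condition, the $k$th block of the population least squares vector is proportional to $\beta_k$. Their Theorem 1 gives the rate $\sqrt{d/n}$ for the sample version when $d=o(n/\log n)$. Their Theorem 3 shows that the oracle fit is, with probability tending to one, a local minimum of a SCAD-penalized criterion. For $K=1$ the approach goes back to Brillinger (1982) and Li and Duan (1989); see Plan and Vershynin (2016) for the sparse case.

These statements do not track $K$. Least squares treats the nonlinear parts of all $K$ functions as noise, and we show that its squared error can be of order $Kd/n$.

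Several methods do estimate the nonlinear parts. For a single index and normal predictors, Pananjady and Foster (2021) reduced the error by estimating an inverse link, and Eftekhari, Banerjee and Ritov (2021) did so by a Hermite expansion. These two papers are the closest to ours in aim. For several indices, Wang, Xu and Zhu (2015) and Lin et al. (2023) studied penalized nonconvex criteria. Peng, Zhu and Xie (2026) proved convergence of first-order methods to stationary points, leaving recovery guarantees open. Oko et al. (2024) studied the sample complexity of learning sums of many polynomial ridge functions from standard normal inputs. For component functions with observed arguments, Wahl (2014) allowed a growing number of nuisance components, and Yu, Levine and Cheng (2019) obtained minimax rates in sparse partially linear models with a fixed number. We know of no earlier result that gives the optimal dependence on $K$ in (1.1).

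We find this dependence for smooth component functions. We keep the linearity condition and the nonzero linear trends, and add the regularity conditions listed in Section 2. The factor $K$ is then replaced by $\sigma^2+K(K/n)^{2\alpha}$, which is optimal for equal groups under the restrictions of Theorem 2. The estimator runs in polynomial time from an arbitrary starting point and allows $K$ of order $n/\log^3n$. For example, take $\alpha=2$, fixed noise, and $K=n^{4/5}$ groups of bounded size. The squared error per group falls from $n^{-1/5}$ to $n^{-1}$.

Section 2 gives the estimator and the upper and lower bounds. Subsection 3.1 describes the resulting phase transition, and Subsection 3.2 treats predictor selection. The proofs are collected in the Appendix.

## 2. Identifiability and estimation

We observe $n\ge3$ independent copies $(v_i,y_i)$ of $(V,Y)$. Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For an integer $s$ with $K\le s\le d$, let
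$$\mathcal B=\{b=(b_1^\top,\ldots,b_K^\top)^\top:\ \|b_k\|=1\text{ for all }k,\ \|b\|_0\le s\},\qquad D=s\log(ed/s).$$
The choice $s=d$ imposes no sparsity and gives $D=d$. For $b\in\mathcal B$, let $B$ be the $d\times K$ block diagonal matrix with blocks $b_k$, so that $B^\top B=I$. We assume that $\beta\in\mathcal B$, and denote its matrix by $S$.

Let $\Sigma=\operatorname{Cov}(V)$. Proposition 1 of Wang, Zhang, Liang and Zhu (2015) states that, if $E(V\mid S^\top V)$ is linear, then
$$\theta:=\Sigma^{-1}\operatorname{Cov}(V,Y)=(\phi_1\beta_1^\top,\ldots,\phi_K\beta_K^\top)^\top \tag{2.1}$$
for some scalars $\phi_k$. As in that paper we require $\phi_k\ne0$, and we fix the sign of $\beta_k$ by taking $\phi_k>0$.

Fix $\alpha\ge1$ and a constant $\kappa\ge2$, large enough that the standard normal design satisfies the conditions below. Throughout, $c$ and $C$ denote positive constants depending only on $\alpha$ and $\kappa$.

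**(C1)** $E(V)=0$, the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$, and $E(V\mid B^\top V)$ is linear in $B^\top V$ for every $b\in\mathcal B$.

**(C2)** For all square integrable $H_k$,
$$\operatorname{Var}\Big\{\sum_kH_k(V_k)\Big\}\le\kappa\sum_k\operatorname{Var}\{H_k(V_k)\}.$$
For all $u\in\mathbb R^d$ and all 1-Lipschitz $F_k$, the sum $F=\sum_kF_k(u_k^\top V_k)$ satisfies $\|F-EF\|_{\psi_2}\le\kappa\|u\|$. For every $b\in\mathcal B$, almost every conditional law of $V$ given $B^\top V$ also has this last property.

**(C3)** The error is independent of $V$, with $E\epsilon=0$ and $\|\epsilon\|_{\psi_2}\le2\sigma$, where $0\le\sigma^2\le\kappa K$.

**(C4)** Each $g_k$ is $\kappa$-Lipschitz, and $|g_k^{(r)}(t)-g_k^{(r)}(t')|\le\kappa|t-t'|^{\alpha-r}$ with $r=\lceil\alpha\rceil-1$. Also, $\kappa^{-1}\le\phi_k\le\kappa$.

**Remark 1.** Condition (C1) imposes the linearity condition at every possible value of the parameter. Conditions (C1) and (C2) hold, with $\kappa$ free of $K$, for every centered normal design with eigenvalues bounded away from zero and infinity. The covariance may be unknown and dense, and the groups may be correlated. Appendix A.1 verifies this and gives non-normal examples.

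We first record the cost of ignoring the nonlinear parts.

**Proposition 1.** *Let $V\sim N(0,I_d)$, let $\epsilon\sim N(0,\sigma^2)$ with $\sigma^2\le\kappa K$, and let $g_k(t)=t+\cos t$ and $p_k=p\ge2$ for all $k$. Let $\hat\theta$ be the ordinary least squares slope. If $K\to\infty$ and $d=o(n)$, then with probability tending to one*
$$\sum_{k=1}^K\big\|\hat\theta_k/\|\hat\theta_k\|-\beta_k\big\|^2\ge cKd/n .$$

Our remedy is to partial out additive functions of provisional indices $b_k^\top V_k$. Partialling out a series is classical when its arguments are observed (Donald and Newey 1994), even with a number of terms proportional to $n$ (Cattaneo, Jansson and Newey 2018). Here the arguments are wrong at first, and we must show that they improve.

Divide the real line into $J$ cells by the knots $\tan(j\pi/J-\pi/2)$, $1\le j<J$. Let $\mathcal P_J$ consist of the functions that are polynomials of degree at most $\lceil\alpha\rceil$ on each cell. Take $b\in\mathcal B$ and a batch of $m$ observations, with response vector $\mathbf y$ and design matrix $\mathbf V$. Let $M$ be the projection onto the orthogonal complement of all vectors $(f(b_k^\top v_{ik}))_{i\le m}$ with $f\in\mathcal P_J$ and $k\le K$. For $t\in\mathbb R^K$, define
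$$Q_t(x)=\frac1{2m}\|M(\mathbf y-\mathbf Vx)\|^2+\frac12\|B^\top x-t\|^2 . \tag{2.2}$$
The second term fixes the $K$ coordinates of $x$ on which the first term does not depend.

We minimize (2.2) approximately by iterative hard thresholding (Blumensath and Davies 2009), with the enlarged sparsity level of Jain, Tewari and Kar (2014). Put
$$\mu=1/(3\kappa),\qquad q=\min\{d,\lceil2s(1+\mu^{-4})\rceil\},\qquad N=\lceil(2\alpha+2)\mu^{-4}\log n\rceil .$$
Start at $x=0$ and repeat the following $N$ times: form $x-\mu\nabla Q_t(x)$ and keep only its $q$ largest entries in absolute value. We call the result the *sparse fit* of $Q_t$.

One round uses two fresh batches of size $m$ to update $b$ to $b^+$. Below, $\delta>0$ is a small constant depending only on $\alpha$ and $\kappa$.

**S1.** On the first batch, take $J=\lfloor\delta m/\{(\lceil\alpha\rceil+1)K\}\rfloor$ and let $\hat\Delta$ be the sparse fit of $Q_0$.

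**S2.** From the second batch, form $N$ disjoint sets of $m'=\lfloor m/(2N)\rfloor$ disjoint pairs. Starting at $t_0=0$, use the pairs $(i,j)$ of the $l$th set to compute
$$t_l=t_{l-1}+\frac1{2\kappa m'}\sum_{(i,j)}B^\top(v_i-v_j)\big\{y_i-y_j-(v_i-v_j)^\top(\hat\Delta+Bt_{l-1})\big\}.$$
Put $\hat t=t_N$.

**S3.** In $\hat\Delta+B\hat t$, keep the largest entry of each group and the $s-K$ largest of the other entries, all in absolute value. Normalize each block to obtain $b^+\in\mathcal B$. A zero block is replaced by the unit vector of one of its kept coordinates.

Let $T=\lceil(2\alpha+1)\log_2n\rceil$. Starting from any fixed $b\in\mathcal B$, run rounds labeled $j=T,T-1,\ldots,1$, with batch sizes
$$m_j=\lfloor n(T^{-1}+j^{-2})/6\rfloor .$$
Fewer than $n$ observations are used. Denote the output by $\hat\beta$. Its computation takes a number of arithmetic operations polynomial in $n$ and $d$. It uses $s$, $\alpha$ and $\kappa$, but neither $\sigma$ nor $\Sigma$.

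Define
$$\tau^2=\sigma^2+K(K/n)^{2\alpha}.$$

**Theorem 1.** *Assume (C1)–(C4). There is a constant $C_0$, depending only on $\alpha$ and $\kappa$, such that $n\ge C_0(D+K\log^2n)\log n$ implies*
$$E\sum_{k=1}^K\|\hat\beta_k-\beta_k\|^2\le C\,\tau^2\,\frac{s\log(ed/s)}{n}.$$

For fixed $K$, fixed $\sigma$ and $s=d$, Theorem 1 gives the rate of Wang, Zhang, Liang and Zhu (2015) under their growth condition $d=o(n/\log n)$. The gain appears when $K$ grows. Both terms of $\tau^2$ are needed.

**Theorem 2.** *Let $V\sim N(0,I_d)$ and $\epsilon\sim N(0,\sigma^2)$ with $\sigma^2\le\kappa K$. Suppose that the groups have equal size, $2K\le s\le d$ and $D\le n$. Suppose also that either $\sigma\ge(K/n)^\alpha$, or $K\ge C\log n$ for a sufficiently large $C$. Then*
$$\inf_{\hat b}\ \sup_{\beta,g}\ E\sum_{k=1}^K\|\hat b_k-\beta_k\|^2\ge c\,\tau^2\,\frac{s\log(ed/s)}n ,$$
*where the infimum is over all estimators and the supremum is over $\beta\in\mathcal B$ and functions satisfying (C4). Moreover, every estimator of $\operatorname{sign}(\beta)$ has worst-case error probability at least $1/20$, even if all nonzero entries of $\beta$ are at least $c\tau\{\log(ed/s)/n\}^{1/2}$ in absolute value.*

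**Remark 2.** A sample of size $n$ can pay for about $n/K$ parameters per function. The finer oscillations have total variance $K(K/n)^{2\alpha}$ and act as noise. Some uniform regularity of the $g_k$ is needed for any gain in order over least squares. If (C4) is weakened to $\sup_t|g_k(t)-t|\le1/2$, then for $K\ge C\log n$ the lower bound holds with $\tau^2$ replaced by $\sigma^2+K$; see Appendix A.4. We make no optimality claim when both alternatives in Theorem 2 fail.

## 3. Applications

### 3.1. Models with many groups: A phase transition

Taking $s=d$ in Theorems 1 and 2 gives the following result.

**Corollary 1.** *Let all groups have size $p\ge2$, let $s=d$ with $d\log^3n=o(n)$, and fix $\sigma$ with $0<\sigma^2\le\kappa$. Over the models satisfying (C1)–(C4), the minimax value of $K^{-1}E\sum_k\|\hat b_k-\beta_k\|^2$ is of order*
$$p\,\big\{n^{-1}+(K/n)^{2\alpha+1}\big\},$$
*and $\hat\beta$ attains this order.*

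The average index can thus be estimated at the rate $p/n$ of a linear model with one group if and only if $K=O(n^{2\alpha/(2\alpha+1)})$. By Proposition 1, ordinary least squares can lose this rate as soon as $K\to\infty$. At the transition, its squared error is larger than necessary by a factor of order $n^{2\alpha/(2\alpha+1)}$.

### 3.2. Predictor selection with many groups

Criterion (2.2) is quadratic, so it lends itself to selection. Divide the sample into four parts of size $m=\lfloor n/4\rfloor$. Compute $b=\hat\beta$ from the first part. At this $b$, compute $\hat t$ by S1 and S2 from the second and third parts. On the fourth part, form $Q=Q_{\hat t}$ with $J=\lceil n^{1/4}\rceil$.

Start from the sparse fit of $Q$ and repeat the following $N$ times: form $x-\mu\nabla Q(x)$ and set to zero all entries smaller than $\lambda$ in absolute value. A second thresholding stage of this kind was used for linear models by Ndaoud (2020). Finally, minimize $Q$ on the resulting support and normalize the blocks, obtaining $\tilde\beta$. The oracle estimator $\tilde\beta^o$ uses the true support in this last step.

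Put $s_k=\|\beta_k\|_0$ and $\ell_n=\{\log(d\vee n)/n\}^{1/2}$.

**Theorem 3.** *Assume (C1)–(C4), $\sigma^2\le\kappa$ and $D\log n=o(\sqrt n)$. There are constants $C_1$ and $C_2$, depending only on $\alpha$ and $\kappa$, with the following property. If $\lambda=C_1\ell_n$ and all nonzero entries of $\beta$ are at least $C_2\ell_n$ in absolute value, then*
$$P\{\tilde\beta=\tilde\beta^o,\ \operatorname{sign}(\tilde\beta)=\operatorname{sign}(\beta)\}\to1,$$
*and $\|\tilde\beta_k-\beta_k\|=O_P(\sqrt{s_k/n})$ for each $k$.*

Here the oracle estimator is the actual output of the algorithm. The required signal strength is free of $K$, and the rate for each group involves only its own sparsity. For equal groups, $s\ge2K$, fixed $\sigma>0$ and $d\ge n$, Theorem 2 shows that this signal strength is optimal up to a constant. The growth condition in Theorem 3 is stronger than that in Theorem 1, and we do not know whether it is necessary.

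## Appendix: Proofs

We use the Hoeffding and Bernstein inequalities, Gaussian concentration, and the usual net arguments, as given in Vershynin (2018).

### A.1. Designs satisfying (C1) and (C2)

Let $V=\Sigma^{1/2}X$, where $X$ is standard normal and the eigenvalues of $\Sigma$ lie in $[\kappa_0^{-1},\kappa_0]$. Given $B^\top V$, the vector $V$ is normal with a linear mean and covariance at most $\Sigma$. The function $F$ in (C2) is $\|u\|$-Lipschitz in $V$, so Gaussian concentration gives both sub-Gaussian bounds.

The variance inequality is a block form of a known bound on Gaussian nonlinear correlations; see Guo and Zhang (2022). Conditioning on $V_k$ is the same as conditioning on $P_kX$, for orthogonal projections $P_k$ with
$$\sum_kP_k=\Sigma^{1/2}\operatorname{diag}(\Sigma_{kk}^{-1})\Sigma^{1/2}\preceq\kappa_0^2I.$$
On Hermite polynomials of degree $l\ge1$, this conditional expectation acts as $P_k^{\otimes l}\preceq P_k\otimes I$. Hence $\sum_k\operatorname{Var}E(H\mid V_k)\le\kappa_0^2\operatorname{Var}H$ for every square integrable $H$. For $H=\sum_kH_k(V_k)$ we get
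$$\operatorname{Var}H=\sum_k\operatorname{Cov}\{H_k,E(H\mid V_k)\}\le\kappa_0\Big(\sum_k\operatorname{Var}H_k\Big)^{1/2}(\operatorname{Var}H)^{1/2},$$
as required.

Now multiply such a normal vector by an independent bounded scalar with second moment one. Conditional means remain linear, and linear forms remain conditionally sub-Gaussian. A Lipschitz function of a sub-Gaussian variable is sub-Gaussian about its mean, so (C1) and (C2) hold for bounded $K$. They hold uniformly in $K$ if the groups are independent and each is such a mixture with common bounds, because the groups remain independent given $B^\top V$.

### A.2. Four lemmas

Fix $b\in\mathcal B$, and put
$$U=B^\top V,\quad G=B^\top\Sigma B,\quad Z=V-E(V\mid U)=V-\Sigma BG^{-1}U,$$
$$h=\|b-\beta\|,\qquad \Delta=\theta-BB^\top\theta .$$
Then $\Delta$ is $2s$-sparse and $\|\Delta\|\le\kappa\sqrt K$. Bold letters denote the corresponding sample vectors and matrices. Since $M\mathbf VB=0$, we have $M\mathbf V=M\mathbf Z$, and therefore
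$$\nabla Q_t(x)=H(x-\Delta-Bt)-\zeta, \tag{A.1}$$
where
$$H=\mathbf Z^\top M\mathbf Z/m+BB^\top,\qquad \zeta=\mathbf Z^\top M(\mathbf y-\mathbf V\theta)/m .$$

Let $H_0=\operatorname{Cov}(Z)+BB^\top$. Its eigenvalues lie in $[\kappa^{-1},2\kappa]$, because $\operatorname{Cov}(Z)\preceq\Sigma$ and
$$\operatorname{Var}(u^\top Z)=\min_t(u-Bt)^\top\Sigma(u-Bt)\ge\kappa^{-1}\|(I-BB^\top)u\|^2.$$

Put $\bar s=\min(d,2q+2s)$, and let $\|z\|_*$ be the maximum of $u^\top z$ over $\bar s$-sparse unit vectors $u$. Write $\omega(x)=\sqrt{x/m}+x/m$ and $\rho=(\lceil\alpha\rceil+1)KJ/m$. We have $\operatorname{tr}(I-M)\le\rho m$. No eigenvalue condition on the polynomial basis will be needed.

**Lemma 1.** *Let $(X_i,W_i,U_i)$ be independent copies of $(X,W,U)$. Suppose that, given $U$, both $X$ and $W$ have mean zero and sub-Gaussian norm at most one. For $x\ge1$, with probability at least $1-Ce^{-x}$,*
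$$|\mathbf X^\top M\mathbf W/m-E(XW)|\le C\{\rho+\omega(x)\}.$$
*The term $\rho$ can be omitted if $E(XW\mid U)=0$.*

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin 2013) states that, if $\mathbf e$ has independent centered entries of bounded sub-Gaussian norm, then
$$|\mathbf e^\top M\mathbf e-E\,\mathbf e^\top M\mathbf e|\le C(\|M\|_F\sqrt x+\|M\|_{\rm op}\,x)$$
with probability at least $1-2e^{-x}$. Condition on the $U_i$, which fixes $M$, and apply it to $\mathbf X\pm\mathbf W$. By polarization, $\mathbf X^\top M\mathbf W/m$ is within $C\omega(x)$ of
$$m^{-1}\sum_iM_{ii}\,\chi(U_i),\qquad \chi(U)=E(XW\mid U).$$
Since $|\chi|\le C$ and $\sum_i(1-M_{ii})\le\rho m$, replacing each $M_{ii}$ by one changes this sum by at most $C\rho$. Hoeffding's inequality for the $\chi(U_i)$ completes the proof. If $\chi=0$, the sum vanishes. ∎

**Lemma 2.** *Assume (C1)–(C4), $J\ge3$ and $m\ge D$. Let $x\ge1$.*

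*(i) With probability at least $1-Ce^{-x}$, all $\bar s$-sparse unit vectors $u$ satisfy $|u^\top(H-H_0)u|\le C\{\rho+\omega(D+x)\}$.*

*(ii) There is a random variable $\Lambda\ge0$ with $E\Lambda^2\le C(KJ^{-2\alpha}+h^2)$ such that, for each fixed unit vector $u$, with probability at least $1-Ce^{-x}$,*
$$|u^\top\zeta|\le C\{\rho h+(\sigma+h+\Lambda)\,\omega(x)\}.$$

*(iii) With $\nu^2=\sigma^2+h^2+KJ^{-2\alpha}$, for each fixed unit vector $u$,*
$$E(u^\top\zeta)^2\le C(\rho^2h^2+\nu^2/m),\qquad E\|\zeta\|_*^2\le C(\rho^2h^2+\nu^2D/m).$$

*Proof.* Choose a $1/4$-net of the unit sphere of each $\bar s$-dimensional coordinate subspace, with at most $e^{CD}$ points in all. By (C2), Lemma 1 applies with $X=W=u^\top Z/\kappa$. A union bound over the nets gives (i).

We next claim that there are $f_k\in\mathcal P_J$ with
$$|g_k(t)-f_k(t)|\le C(1+t^2)^\alpha J^{-\alpha}\quad\text{for all }t. \tag{A.2}$$
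On a bounded cell, the distance of $\arctan t$ from $\{\pm\pi/2\}$ varies by a factor of at most two. The cell therefore has length at most $C(1+t^2)/J$ for each of its points $t$, and a Taylor polynomial gives (A.2). On the two unbounded cells $|t|\ge cJ$. There the constant $g_k(0)$ has error at most $\kappa|t|\le C|t|^{1+\alpha}J^{-\alpha}$, which suffices because $\alpha\ge1$.

The function $\tilde g_k(t)=g_k(t)-\phi_kt$ is $2\kappa$-Lipschitz. Define
$$\xi=\sum_k\big[\tilde g_k\{U_k+(\beta_k-b_k)^\top V_k\}-\tilde g_k(U_k)\big],\qquad W=\xi-E(\xi\mid U).$$
The $k$th summand is a function of $V_k$ with second moment at most $C\|\beta_k-b_k\|^2$. Hence (C2) gives $\operatorname{Var}\xi\le Ch^2$. Given $U$, the $k$th summand is a $2\kappa$-Lipschitz function of $(\beta_k-b_k)^\top V_k$. Hence (C2) also shows that $W$ has conditional sub-Gaussian norm at most $Ch$.

Let $R(U)$ be the centered version of $\sum_k(g_k-f_k)(U_k)+E(\xi\mid U)$. By (A.2), (C2) and the sub-Gaussian tails of the $U_k$,
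$$ER^2\le C(KJ^{-2\alpha}+h^2).$$
By (2.1),
$$Y-\theta^\top V=\text{constant}+\sum_k\{f_k(U_k)-\phi_kU_k\}+R(U)+W+\epsilon. \tag{A.3}$$
The left side is uncorrelated with $V$, and hence with $Z$. Also, $Z$ is uncorrelated with $\epsilon$ and with every function of $U$. It follows that $E(ZW)=0$.

The matrix $M$ annihilates the first two terms on the right of (A.3), so
$$u^\top\zeta=\frac{(\mathbf Zu)^\top M\mathbf R}m+\frac{(\mathbf Zu)^\top M\mathbf W}m+\frac{(\mathbf Zu)^\top M\boldsymbol\epsilon}m .$$
Put $\Lambda=\|\mathbf R\|/\sqrt m$. Given the $U_i$, the first term is centered and sub-Gaussian with norm at most $C\Lambda/\sqrt m$. By Lemma 1, with probability at least $1-Ce^{-x}$, the other two terms are bounded by $Ch\{\rho+\omega(x)\}$ and $C\sigma\omega(x)$. This proves (ii).

To obtain (iii), integrate the three tail bounds separately, the first conditionally on the $U_i$. For $\|\zeta\|_*$, first take a union bound over the nets, which replaces $x$ by $CD+x$. ∎

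Let $\mathcal E$ be the event that $\mu\le u^\top Hu\le\mu^{-1}$ for all $\bar s$-sparse unit vectors $u$. The next lemma is a standard property of hard thresholding.

**Lemma 3.** *On $\mathcal E$, the sparse fit $\hat x$ of $Q_t$ satisfies, for every $2s$-sparse $x^*$,*
$$\|\hat x-x^*\|\le C\|\nabla Q_t(x^*)\|_*+n^{-2\alpha-2}\|x^*\|.$$

*Proof.* Let $x$ and $x'$ be consecutive iterates, and put $z=x-\mu\nabla Q_t(x)$. Let $I'$ be the set of $q$ kept coordinates, $I^*$ the support of $x^*$, and $I=I'\cup I^*\cup\operatorname{supp}(x)$. On $\mathcal E$,
$$\|(z-x^*)_I\|\le(1-\mu^2)\|x-x^*\|+\mu\|\nabla Q_t(x^*)\|_*.$$
If $q<d$, no entry of $z$ on $I^*\setminus I'$ exceeds in absolute value any entry on $I'\setminus I^*$. Thus
$$\|z_{I^*\setminus I'}\|^2\le\frac{2s}{q-2s}\|(z-x^*)_{I'\setminus I^*}\|^2\le\mu^4\|(z-x^*)_I\|^2.$$
If $q=d$, the left side is zero. Since $x'-x^*=(z-x^*)_{I'\cup I^*}-z_{I^*\setminus I'}$, we obtain
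$$\|x'-x^*\|\le(1-\mu^4)\|x-x^*\|+2\mu\|\nabla Q_t(x^*)\|_*.$$
Iterating $N$ times proves the lemma. ∎

Step S2 must control the scale of every group at once, although its residuals have variance of order $K$. This is the reason for using fresh pairs at each iteration.

**Lemma 4.** *Assume (C1)–(C4). Condition on $\hat\Delta$ with $\|\hat\Delta-\Delta\|\le\sqrt K$, and put*
$$t^*=B^\top\theta+G^{-1}B^\top\Sigma(\Delta-\hat\Delta).$$
*If $CK\log^2n\le m\le n$ for a sufficiently large $C$, then with probability at least $1-Cn^{-2\alpha-1}$,*
$$\|\hat t-t^*\|_\infty\le C\sqrt{K/m}\,\log n .$$

*Proof.* We have $Gt^*=\operatorname{Cov}(U,Y-\hat\Delta^\top V)$ and $\|t^*\|\le C\sqrt K$. Put $e_l=t_l-t^*$ and $L=I-G/\kappa$, so that $\|L\|_{\rm op}\le1-\kappa^{-2}$. Then
$$e_l=Le_{l-1}+\eta_l,$$
where, given the past, $\eta_l$ is an average of $m'$ independent centered terms.

Suppose that $\|e_{l-1}\|\le\|t^*\|+\sqrt K$. By (C2)–(C4), the centered version of $Y-(\hat\Delta+Bt_{l-1})^\top V$ has sub-Gaussian norm at most $C\sqrt K$. For fixed $u$, the terms of $u^\top\eta_l$ thus have sub-exponential norm at most $C\sqrt K\|u\|$. Since $m'\ge\log n$, Bernstein's inequality gives
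$$|u^\top\eta_l|\le C\|u\|\sqrt{K\log n/m'}$$
with conditional probability at least $1-2n^{-2\alpha-4}$. Apply this to all rows of $L^j$, $0\le j<N$. As long as these bounds hold, summing a geometric series gives
$$\|e_l-L^le_0\|_\infty=\Big\|\sum_{i\le l}L^{l-i}\eta_i\Big\|_\infty\le C\sqrt{K\log n/m'}\le1 .$$
Therefore $\|e_l\|\le\|t^*\|+\sqrt K$, and the induction continues. At most $KN^2$ bounds are used. Finally, $\|L^Ne_0\|\le Cn^{-2\alpha-2}\sqrt K$ and $m'\ge cm/\log n$. ∎

### A.3. Proof of Theorem 1

Consider one round, conditionally on its input $b$, with $C_*(D+K\log^2n)\le m\le n$. In S1 we have $\rho\le\delta$. Take $\delta$ small and then $C_*$ large. Then $J\ge\max(3,c\delta m/K)$, and Lemma 2(i) gives $P(\mathcal E)\ge1-Cn^{-2\alpha-1}$. By (A.1), $\nabla Q_0(\Delta)=-\zeta$. Hence, on $\mathcal E$, Lemma 3 gives
$$\|\hat\Delta-\Delta\|\le C\|\zeta\|_*+\kappa\sqrt K\,n^{-2\alpha-2}. \tag{A.4}$$

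We claim that, outside an event of probability $Cn^{-2\alpha-1}$,
$$\|b^+-\beta\|\le Ch\sqrt{K/m}\,\log n+C\|\hat\Delta-\Delta\|. \tag{A.5}$$
If $\|\hat\Delta-\Delta\|>\sqrt K$, this holds because $\|b^+-\beta\|\le2\sqrt K$. Otherwise apply Lemma 4, and put $a=\hat t-t^*$ and $\theta^*=\theta+Sa$. The blocks of $\theta^*$ are $(\phi_k+a_k)\beta_k$, and $\phi_k+a_k\ge1/(2\kappa)$ when $C_*$ is large. The vector $x=\hat\Delta+B\hat t$ satisfies
$$x-\theta^*=(B-S)a+(\hat\Delta-\Delta)+B(t^*-B^\top\theta).$$
Thus $\|x-\theta^*\|\le\|a\|_\infty h+C\|\hat\Delta-\Delta\|$. In particular, the scale error $a$ enters only through its product with $h$.

The thresholded vector $\bar x$ of S3 is a nearest point to $x$ among vectors supported in a set of size $s$ that meets every group. Since $\theta^*$ is such a vector, $\|\bar x-\theta^*\|\le2\|x-\theta^*\|$. Also,
$$\|b_k^+-\beta_k\|\le2\|\bar x_k-\theta_k^*\|/\|\theta_k^*\|,$$
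including when $\bar x_k=0$. This proves (A.5).

Combine (A.4), (A.5) and Lemma 2(iii), and bound the loss by $4K$ on the exceptional events. With $C$ not depending on $\delta$,
$$E\|b^+-\beta\|^2\le C\Big(\delta^2+\frac{D+K\log^2n}m\Big)h^2+C(\sigma^2+KJ^{-2\alpha})\frac Dm+CKn^{-2\alpha-1}.$$
Fix $\delta$ and then $C_*$ so that the coefficient of $h^2$ is at most $1/2$. Since $n^{-2\alpha-1}\le(K/m)^{2\alpha}D/m$, we get
$$E(\|b^+-\beta\|^2\mid b)\le\tfrac12\|b-\beta\|^2+C\{\sigma^2+K(K/m)^{2\alpha}\}D/m. \tag{A.6}$$

For large $C_0$, every round has $m_j\ge n/(12T)\ge C_*(D+K\log^2n)$. It also has $m_j\ge n/(12j^2)$. Iterating (A.6) gives
$$E\|\hat\beta-\beta\|^2\le4K\,2^{-T}+C\frac{\tau^2D}n\sum_{j\ge1}2^{-j}j^{4\alpha+2}.$$
The series converges, and $K2^{-T}\le Kn^{-2\alpha-1}\le\tau^2D/n$. ∎

### A.4. Proof of Theorem 2

We place unknown directions in half of the groups and unknown oscillations in the other half. Put $p=d/K$ and $s_0=\lfloor s/K\rfloor\ge2$.

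*Step 1: the directions.* In each of the first $\lceil K/2\rceil$ groups, take $g_k(t)=t$. Among its coordinates $2,\ldots,p$, choose $s_0-1$ disjoint sets of size $\ell=\lfloor(p-1)/(s_0-1)\rfloor$. There are $N_0\asymp s$ sets in all, and $\log(2\ell)\asymp\log(ed/s)$. Independently in each set, give one uniformly chosen coordinate the value $\pm\varrho$ with a random sign, where
$$\varrho^2=c_0\tau^2\log(2\ell)/n$$
and $c_0$ is a small constant. Let $\gamma$ be the vector of these entries, with zeros elsewhere.

Since $\tau^2\le(\kappa+1)K$ and $D\le n$, we have $(s_0-1)\varrho^2\le1/2$ for small $c_0$. Set the first coordinate of each of these groups to the known value $\{1-(s_0-1)\varrho^2\}^{1/2}$, which is at least $\varrho$.

*Step 2: the oscillations.* In each remaining group, let $\beta_k$ be the first coordinate vector, and take
$$g_k(t)=t+A\sum_{j=1}^Jw_{kj}\,\psi(Jt-j+1),\qquad A=c_1J^{-\alpha}.$$
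Here $J\asymp n/K$ is chosen in Step 3, and $\psi$ is a fixed nonzero smooth function supported in $[0,1]$ with $0\le\psi\le1$. The $w_{kj}$ are independent, with density $\cos^2(\pi w/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. For small $c_1$, every realization has the required smoothness and satisfies $|g_k'-1|\le1/2$. Thus $\phi_k=Eg_k'(V_{k1})\in[1/2,3/2]$, and (C4) holds.

After known terms are subtracted, the responses are
$$\mathbf y^\circ=\mathbf W\gamma+\mathbf Xw+\sigma\mathbf e.$$
Here $\mathbf W$ contains the predictors in the $N_0$ sets, $\mathbf X$ has entries $A\psi(Jv_{ik1}-j+1)$, and $\mathbf e$ is standard normal. The five random objects on the right are independent. Put $\Gamma=(\mathbf X,\sigma I_n)$.

*Step 3: a trace bound.* We show that, with probability at least $1/2$, the matrix $\Gamma\Gamma^\top$ is invertible and
$$\operatorname{tr}(\Gamma\Gamma^\top)^{-1}\le Cn/\tau^2. \tag{A.7}$$
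If $K=1$, the assumptions give $\sigma^2\ge\tau^2/2$, and (A.7) is immediate.

Let $K\ge2$. A row $x$ of $\mathbf X$ consists of independent blocks. Each block has at most one nonzero entry and has norm at most $A$. The normal density on $[0,1]$ lies between a positive constant and one, so
$$E\|x\|^2\ge c_2KA^2,\qquad \operatorname{Cov}(x)\preceq(A^2/J)I,\qquad\|Ex\|^2\le KA^2/J,$$
with $c_2$ free of $J$. Take $J=\lceil4n/(c_2K)\rceil$. For any fixed subspace $\mathcal L$ of dimension less than $n$,
$$E\operatorname{dist}^2(x,\mathcal L)\ge c_2KA^2-(n+K)A^2/J\ge c_2KA^2/2 .$$

Talagrand's (1995) convex distance inequality implies that a convex 1-Lipschitz function of independent blocks of norm at most $A$ differs from its median by more than $t$ with probability at most $4\exp\{-t^2/(16A^2)\}$. Hence
$$P\{\operatorname{dist}^2(x,\mathcal L)<c_2KA^2/8\}\le4e^{-cK}.$$
For bounded $K$, this is trivial once $c$ is small.

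Let $r_i$ be the distance from the $i$th row of $\mathbf X$ to the span of the other rows. The last bound applies to $r_i$ by independence. The $i$th diagonal entry of $(\Gamma\Gamma^\top)^{-1}$ is the inverse squared distance from the $i$th row of $\Gamma$ to the span of its other rows. It is therefore at most $(\sigma^2+r_i^2)^{-1}$. Note also that $\sigma^2+KA^2\asymp\tau^2$.

If $K\ge C\log n$, a union bound now gives (A.7). If $\sigma\ge(K/n)^\alpha$, then $\sigma^2\ge\tau^2/(K+1)$, and
$$E\operatorname{tr}(\Gamma\Gamma^\top)^{-1}\le n\{C+4(K+1)e^{-cK}\}/\tau^2\le Cn/\tau^2.$$
Markov's inequality gives (A.7) in this case.

*Step 4: mutual information.* Condition on all predictors other than $\mathbf W$, at a value for which (A.7) holds. The following right-inverse argument is in the spirit of Zamir (1998). Put $\bar w=(w^\top,\mathbf e^\top)^\top$, $R=\Gamma^\top(\Gamma\Gamma^\top)^{-1}$ and $z=\mathbf W\gamma$. Since $\|\gamma\|$ is constant, $z\sim N(0,N_0\varrho^2I_n)$. Also, $\mathbf y^\circ=\Gamma(\bar w+Rz)$.

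Write $\mathsf I$ for mutual information and $\mathsf h$ for differential entropy. Data processing and subadditivity give
$$\mathsf I(\gamma;\mathbf y^\circ,\mathbf W)\le\mathsf I(\gamma,\mathbf W;\mathbf y^\circ)=\mathsf I(z;\mathbf y^\circ)\le\mathsf I(z;\bar w+Rz)\le\sum_j\big[\mathsf h\{\bar w_j+(Rz)_j\}-\mathsf h(\bar w_j)\big].$$
Adding an independent $N(0,v)$ variable to a variable with Fisher information $\mathcal J$ raises its entropy by at most $v\mathcal J/2$. This follows from de Bruijn's identity and the decrease of Fisher information under convolution (Stam 1959). Since $\|R\|_F^2=\operatorname{tr}(\Gamma\Gamma^\top)^{-1}$, for small $c_0$ we get
$$\mathsf I(\gamma;\mathbf y^\circ,\mathbf W)\le\tfrac12\pi^2N_0\varrho^2\operatorname{tr}(\Gamma\Gamma^\top)^{-1}\le\tfrac14N_0\log(2\ell).$$

*Step 5: Fano's inequality.* The vector $\gamma$ encodes $N_0$ independent symbols, each uniform on $2\ell$ values. Let $\bar\pi$ be the average error probability of any decoder of these symbols, and let $\mathsf h_2$ be the binary entropy. Fano's inequality for each symbol, together with concavity, gives
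$$\tfrac34\log(2\ell)\le\mathsf h_2(\bar\pi)+\bar\pi\log(2\ell).$$
As $\mathsf h_2(1/10)<\frac12\log2$, this forces $\bar\pi\ge1/10$.

Decode an estimator $\hat b$ by taking the nearest candidate in each set. Every wrong symbol contributes at least $\varrho^2/2$ to the loss. Since (A.7) has probability at least $1/2$, the Bayes risk is at least $N_0\varrho^2/40\ge c\tau^2D/n$. The sign vector determines all the symbols, so any estimator of it errs with probability at least $1/20$. ∎

For Remark 2, take $A=1/2$ in Step 2 and define $\tau^2=\sigma^2+K$. We still have $\phi_k=E\{V_{k1}g_k(V_{k1})\}\in[1/2,3/2]$, and the proof for $K\ge C\log n$ is otherwise unchanged.

### A.5. Proof of Theorem 3

*Step 1: the oracle fit.* Here $K\le D=o(\sqrt n)$, so $\tau=O(1)$. Theorem 1 gives $h=O_P(\sqrt{D/n})=o_P(n^{-1/4})$. Now put $a=\hat t-B^\top\theta$ and $\theta^*=\theta+Sa$. By (A.4), Lemma 2(iii) and Lemma 4,
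$$\|a\|_\infty=O_P(\sqrt{D/n}\,\log n)=o_P(1),\qquad\|(B-S)a\|\le\|a\|_\infty h=o_P(n^{-1/2}).$$
By (A.1),
$$\nabla Q(x)=H(x-\theta^*)-\zeta-H(B-S)a. \tag{A.8}$$

Condition on the first three parts of the sample, with $h\le n^{-1/4}$. On the fourth part, $\rho=o(n^{-1/4})$ and $KJ^{-2\alpha}=o(1)$. By Lemma 2(i), all $\bar s\times\bar s$ principal submatrices of $H-H_0$ have operator norm $o_P(n^{-1/4})$, uniformly. In particular, $P(\mathcal E)\to1$, and $\|H(B-S)a\|_*=o_P(n^{-1/2})$ because $(B-S)a$ is $2s$-sparse.

By Lemma 2(iii), $E(u^\top\zeta)^2\le C/n$ for every fixed unit vector $u$. By Lemma 2(ii) and $\Lambda=o_P(1)$, any $2d$ fixed unit vectors all satisfy $|u^\top\zeta|\le C\ell_n$ with probability tending to one.

Let $\mathcal S$ be the support of $\beta$, and let $x^o$ minimize $Q$ on $\mathcal S$. We have $\|\zeta_{\mathcal S}\|=O_P(\sqrt{s/n})=o_P(n^{-1/4})$. Solving $\nabla_{\mathcal S}Q(x^o)=0$ in (A.8) therefore gives
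$$(x^o-\theta^*)_{\mathcal S}=(H_{0,\mathcal{SS}})^{-1}\zeta_{\mathcal S}+o_P(n^{-1/2}),$$
$$\nabla_jQ(x^o)=H_{0,j\mathcal S}(H_{0,\mathcal{SS}})^{-1}\zeta_{\mathcal S}-\zeta_j+o_P(n^{-1/2}).$$
The first remainder is in Euclidean norm, and the second is uniform in $j$. Each coordinate of the leading terms is a fixed linear form in $\zeta$ of bounded norm. Hence, with probability tending to one,
$$\|x^o-\theta^*\|_\infty+\|\nabla Q(x^o)\|_\infty\le C\ell_n. \tag{A.9}$$
The second moment bound also gives $\|x_k^o-\theta_k^*\|=O_P(\sqrt{s_k/n})$. Since $\theta_k^*=(\phi_k+a_k)\beta_k$, the stated rate holds for $\tilde\beta_k^o$.

*Step 2: the algorithm finds the oracle fit.* Work on the intersection of $\mathcal E$, (A.9) and $\{\|a\|_\infty\le1/(2\kappa)\}$, and put $\varepsilon=\mu^2/2$. Choose $C_1$ so large that $\mu\|\nabla Q(x^o)\|_\infty\le\varepsilon\lambda$, and that the sparse fit is at distance less than $\lambda\sqrt s/2$ from $x^o$. The latter is possible by Lemma 3, since $\|\nabla Q(x^o)\|_*\le C\sqrt s\,\ell_n$. Then choose $C_2$ so large that, for $j\in\mathcal S$, the entry $x_j^o$ has the sign of the corresponding entry of $\beta$ and satisfies $|x_j^o|\ge\lambda/\varepsilon$.

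Suppose that an iterate $x$ is $q$-sparse and $\|x-x^o\|<\lambda\sqrt s/2$. Its gradient step is
$$z=x^o+w-\mu\nabla Q(x^o),\qquad w=(I-\mu H)(x-x^o).$$
For every set $\mathcal I\supseteq\mathcal S\cup\operatorname{supp}(x)$ of size at most $\bar s$, we have $\|w_{\mathcal I}\|\le(1-\mu^2)\|x-x^o\|$.

A kept coordinate $j\notin\mathcal S$ satisfies $|w_j|\ge(1-\varepsilon)|z_j|\ge\lambda/2$. There are fewer than $s$ such coordinates, since including $s$ of them in $\mathcal I$ would contradict the preceding bound. A kept coordinate in $\mathcal S$ has error $|w_j|$. A deleted coordinate in $\mathcal S$ satisfies $|w_j|\ge|x_j^o|-\lambda\ge(1-\varepsilon)|x_j^o|$.

The next iterate $x'$ is therefore $q$-sparse, and
$$\|x'-x^o\|\le\frac{1-\mu^2}{1-\varepsilon}\|x-x^o\|\le(1-\mu^4)\|x-x^o\|.$$
After $N$ steps the distance is less than $\lambda$. All nonzero entries of the final iterate and of $x^o$ are at least $\lambda$ in absolute value, so their supports agree. The final minimization returns $x^o$. ∎

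### A.6. Proof of Proposition 1

Rotate each group so that $\beta_k$ is its first coordinate vector. Let $\mathbf T$ contain the $K$ first coordinates and $\mathbf Z$ the other $d-K$ columns. The residual $w=Y-EY-\beta^\top V$ is uncorrelated with $V$, and satisfies $Ew^2\asymp K$ and $Ew^4\le CK^2$.

The singular values of $(\mathbf 1,\mathbf V)$ are $\sqrt n\{1+o_P(1)\}$, and $E\|(\mathbf 1,\mathbf V)^\top\mathbf w\|^2\le CnKd$. Thus
$$\|\hat\theta-\beta\|^2=O_P(Kd/n)=o_P(K),$$
so $\|\hat\theta_k\|\le2$ for all but $o_P(K)$ groups.

Let $P$ be the projection onto the orthogonal complement of the columns of $(\mathbf 1,\mathbf T)$. The same moment bound gives $\|(I-P)\mathbf w\|^2=O_P(K^2)$. Hence $\|P\mathbf y\|^2=\|P\mathbf w\|^2\ge cnK$ with probability tending to one. The fitted coefficient of $\mathbf Z$ is
$$\hat\gamma=(\mathbf Z^\top P\mathbf Z)^{-1}\mathbf Z^\top P\mathbf y.$$
Given $(\mathbf T,\mathbf y)$, the vector $\mathbf Z^\top P\mathbf y$ is $N(0,\|P\mathbf y\|^2I_{d-K})$. Since $d-K\ge d/2$, it follows that $\|\hat\gamma\|^2\ge cKd/n$ with probability tending to one.

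By rotational invariance, the direction of $\hat\gamma$ is uniform. The ratios $\|\hat\gamma_k\|^2/\|\hat\gamma\|^2$ are therefore distributed as independent $\chi^2_{p-1}$ variables divided by their sum. With probability tending to one, at least $cK$ of them exceed $c/K$. Finally, the error of the $k$th normalized block is at least $\|\hat\gamma_k\|/\|\hat\theta_k\|$. Summing the squared errors over those of these groups that have $\|\hat\theta_k\|\le2$ proves the result. ∎
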